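# Quantitative Resilience of the Heat Equation: A Sharp Four-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system slows down when some of its actuators start producing uncontrolled inputs. Quantitative resilience measures this effect as the smallest ratio, over all initial states, of the minimal reach times before and after the malfunction. We determine it, up to constant factors, for the Dirichlet heat equation on a smooth bounded domain of any dimension. Pointwise bounded actuators fill a smooth interior subregion. A fraction $\kappa\in(0,1/2)$ of their power is lost to an adversary on an arbitrary nonempty open set at distance $\delta$ from the edge of that subregion. We prove that the quantitative resilience is comparable to $\min\{1-2\kappa,\ \delta^{4/3}\}$, with constants depending only on the domain and the subregion. When $\delta=0$, no constant factor bounds the slowdown. For fixed $\kappa$, a nominal reach time $T\le1$ then grows to at most order $T^{1/3}$, and this order is attained when the failed region is smooth.

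## I. INTRODUCTION

Temperature is usually regulated by actuators that occupy only part of a body. If some of them escape the controller, how much longer does regulation take? Does the answer depend on the power that was lost, or on where it was lost?

Quantitative resilience was introduced in [2] to answer such questions. It was computed for driftless systems in [2] and for integrators in [3]. Bouvier and Ornik [1], [4] then used Lyapunov functions to bound it for stable linear systems. Their lower bound requires full actuation, and their two bounds do not match. For three rooms, each with its own actuators, [1] obtains $0.097\le r_q\le 2.79$. Recent work treats control energy and finite-time reachability for nonlinear systems [5], [6], again in finite dimension. These results do not apply to a body with an unactuated part, whose infinitely many modes can be reached only by conduction.

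For the undamaged heat equation, null controllability from any open set is classical [8], [9]. Its cost in a short time $T$ grows like $e^{C/T}$ [10], [11], and Nguyen [12] showed that $C$ can be made arbitrarily small for initial states supported close enough to the actuators. Time-optimal controls and their relation to minimal-norm controls have been studied extensively [13], [14]. Resilience requires a comparison of two minimal times that is uniform over all initial states. We know of no earlier sharp comparison of this kind for the heat equation.

We first use Hájek's duality [7] to turn the comparison into a question about free solutions: how fast can the heat in the failed region grow after the actuated region has been observed for a time $\tau$? We then show that the observed heat behaves like a polynomial in time of degree about $1/\tau$. Over a further time $T$ it can therefore grow by a factor $\exp(C\sqrt{T/\tau^3})$. Crossing a band of healthy actuators of width $\delta$ attenuates it by $\exp(-c\delta^2/T)$. The two effects balance when $T/\tau$ is of order $\delta^{4/3}$.

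Several ingredients have precedents. Analyticity in time is an established tool for observability [15], and so is polynomial approximation for extrapolating analytic functions [18]. Endpoint and extrapolation inequalities for finite exponential sums go back to Turán, Halász and Kós; see [16], [17]. Our extremal solutions refine the heat-kernel test functions of Miller [11] by combining many sources with Chebyshev coefficients.

This paper makes two contributions, both for a smooth actuated region $\omega$ compactly contained in a smooth domain $\Omega$, and a lost fraction $\kappa\in(0,1/2)$. First, for every nonempty open failed region at distance $\delta$ from $\partial\omega$, Theorem 1 gives

$$c\min\{1-2\kappa,\ \delta^{4/3}\}\ \le\ r_q\ \le\ \min\{1-2\kappa,\ C\delta^{4/3}\},$$

where $c$ and $C$ depend only on $\Omega$ and $\omega$. Second, Theorem 2 shows that the worst malfunctioning reach time among states with nominal reach time at most $T\le1$ has order $T(\delta^2+T)^{-2/3}$. There the constants also depend on $\kappa$, and the lower bound needs an interior ball condition on the failed region.

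Section II formulates the two problems, and Section III reduces them to one inequality for free solutions. Section IV proves the theorems. Section V treats full actuation and derives a sharp cost estimate for fast controls.

*Notation:* The inner product and norm of $L^2(\Omega)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$. A set $O$ has measure $|O|$ and indicator $\mathbf 1_O$, and $\|f\|_O:=\int_O|f|$. The open ball of center $x$ and radius $R$ is $\mathbb B_R(x)$. The Dirichlet heat semigroup of $\Omega$ is $P_t$, and $\lambda_1>0$ is the first Dirichlet eigenvalue. The Gaussian heat kernel of the ambient Euclidean space is $G_t$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Omega$ and $\omega$ and may change from line to line.

## II. PROBLEM STATEMENT

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected open set with smooth boundary. The actuated region $\omega$ is a nonempty open set with smooth boundary and $\overline\omega\subset\Omega$. It need not be connected. The state $y$ is the deviation from the target temperature, at which the walls are held. The nominal dynamics are

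$$\partial_ty=\Delta y+\mathbf 1_\omega\bar u,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0\in L^2(\Omega).\tag{1}$$

On a nonempty open set $F\subseteq\omega$, the controller loses authority over a fraction $\kappa\in(0,1/2)$ of the installed power. With the same initial and boundary conditions, the dynamics become

$$\partial_ty=\Delta y+(\mathbf 1_\omega-\kappa\mathbf 1_F)u+\kappa\mathbf 1_Fw.\tag{2}$$

The controls $\bar u,u$ and the undesirable input $w$ are measurable functions of $(t,x)$ with values in $[-1,1]$. Solutions are given by Duhamel's formula. Two numbers summarize the malfunction:

$$r_0:=1-2\kappa,\qquad \delta:=\operatorname{dist}(F,\partial\omega).$$

The first is the power left on $F$ after cancelling the worst $w$. It is also the quantitative resilience of the driftless scalar system $\dot y=(1-\kappa)u+\kappa w$.

As in [1], the nominal and malfunctioning reach times are

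$$T_N^*(y_0):=\inf_{\bar u}\{T>0:\ y(T)=0\text{ in (1)}\},$$

$$T_M^*(y_0):=\sup_w\,\inf_u\{T>0:\ y(T)=0\text{ in (2)}\},$$

and the quantitative resilience is

$$r_q:=\inf_{y_0\ne0}\frac{T_N^*(y_0)}{T_M^*(y_0)}.$$

**Problem 1.** Determine how $r_q$ depends on $\kappa$ and $F$.

Since $r_q$ may vanish even though the target stays reachable, we also consider

$$\Theta(T):=\sup\{T_M^*(y_0):\ T_N^*(y_0)\le T\}.$$

**Problem 2.** Determine the order of $\Theta(T)$.

## III. PRELIMINARIES

For $\eta\in L^2(\Omega)$, we write $\varphi(t):=P_t\eta$ for the free solution. We use the $L^1$ observability inequality of Fernández-Cara and Zuazua [10, Proposition 3.2], which holds for any nonempty open $\omega\subseteq\Omega$. There is $C_0=C_0(\Omega,\omega)$ such that, for all $\eta$,

$$\|\varphi(T)\|_2\le e^{C_0/T}\int_0^T\|\varphi(t)\|_\omega\,dt,\qquad 0<T\le1.\tag{3}$$

The power that remains after cancelling $w$ is $a:=\mathbf 1_\omega-2\kappa\mathbf 1_F$. It satisfies $r_0\mathbf 1_\omega\le a\le\mathbf 1_\omega$. Set

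$$I(t):=\int_\Omega a\,|\varphi(t)|,\qquad M(T):=\int_0^TI(t)\,dt.$$

Our version of Hájek's duality is the following.

**Proposition 1.** *Let $T>0$.*

*(i) $T_N^*(y_0)\le T$ if and only if $\langle y_0,\varphi(T)\rangle\le\int_0^T\|\varphi(t)\|_\omega\,dt$ for all $\eta$.*

*(ii) $T_M^*(y_0)\le T$ if and only if $\langle y_0,\varphi(T)\rangle\le M(T)$ for all $\eta$. In that case, a controller using only $y_0$ and the current value of $w$ achieves $y(T)=0$.*

*Proof.* We prove (ii). The same argument with $\kappa=0$ proves (i).

The set of states $\int_0^TP_{T-s}z(s)\,ds$ with $|z|\le a$ is convex, symmetric and weakly compact. Its support function at $\eta$ is $M(T)$. If the inequality holds for all $\eta$, this set contains $-P_Ty_0$. Take a corresponding $z$, and on $\omega$ put

$$u:=\frac{z-\kappa\mathbf 1_Fw}{1-\kappa\mathbf 1_F}.$$

Then $|u|\le1$ and the total input in (2) is $z$, so $y(T)=0$.

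If the inequality fails for some $\eta$, then by continuity it also fails at some time $S>T$. Choose $w(s):=\operatorname{sign}\varphi(S-s)$ on $[0,S]$. For every $u$ and every $t\le S$,

$$\langle y(t),\varphi(S-t)\rangle\ge\langle y_0,\varphi(S)\rangle-\int_0^tI(S-s)\,ds>0.$$

Hence $y(t)\neq0$ on $[0,S]$, and $T_M^*(y_0)\ge S>T$. ∎

Advance knowledge of $w$ therefore does not shorten the worst-case reach time. For $y_0\ne0$, both reach times are positive, as one sees by taking $\eta=y_0$ and letting $T\to0$. They are finite by (3) and the exponential decay of $P_t$. The definitions then give

$$r_q=\inf_{T>0}\frac{T}{\Theta(T)}.\tag{4}$$

We next eliminate the initial state. This needs some care because the heat flow cannot be run backward.

**Proposition 2.** *For $T,\tau>0$, we have $\Theta(T)\le T+\tau$ if and only if*

$$2\kappa\int_\tau^{\tau+T}\|\varphi(t)\|_F\,dt\le M(\tau)\qquad\text{for all }\eta\in L^2(\Omega).\tag{5}$$

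*Proof.* Adding $\int_\tau^{\tau+T}I$ to both sides turns (5) into

$$\int_\tau^{\tau+T}\|\varphi(t)\|_\omega\,dt\le M(\tau+T).\tag{6}$$

Suppose that (6) holds and $T_N^*(y_0)\le T$. Proposition 1(i), applied to $P_\tau\eta$, gives $\langle y_0,\varphi(\tau+T)\rangle\le M(\tau+T)$. Thus $T_M^*(y_0)\le T+\tau$.

Conversely, suppose that (6) fails for some $\eta$. Put $\beta:=M(\tau+T)$, which is positive because $a\ge r_0\mathbf 1_\omega$. Consider the convex set

$$D:=\Big\{P_T\zeta:\ \zeta\in L^2(\Omega),\ \int_0^T\|P_t\zeta\|_\omega\,dt\le\beta\Big\}.$$

We claim that $\varphi(\tau+T)\notin\overline D$. Otherwise, take $P_T\zeta_i\in D$ converging to $\varphi(\tau+T)$, and fix $t\in(0,T)$. By (3), the sequence $P_{t/2}\zeta_i$ is bounded, so $P_t\zeta_i$ is relatively compact. Since $P_{T-t}$ is injective, its only limit point is $\varphi(\tau+t)$. Fatou's lemma now yields (6), a contradiction.

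Since $0\in D$, separation and rescaling provide $y_0\in L^2(\Omega)$ with

$$\sup_{\psi\in D}\langle y_0,\psi\rangle\le\beta<\langle y_0,\varphi(\tau+T)\rangle.$$

By homogeneity and Proposition 1(i), the first inequality gives $T_N^*(y_0)\le T$. By Proposition 1(ii), the second gives $T_M^*(y_0)>T+\tau$. ∎

For fixed $T$, the first eigenfunction violates (5) when $\tau$ is small. In particular, $\Theta(T)>T$.

## IV. QUANTITATIVE RESILIENCE

Both problems now amount to finding the smallest $\tau$ for which (5) holds.

### A. Upper bounds on the malfunctioning reach time

A real polynomial $q$ of degree at most $m$ satisfies the Nikolskii and Chebyshev inequalities

$$\max_{[-1,1]}|q|\le\frac{(m+1)^2}{2}\int_{-1}^1|q|,\qquad |q(1+s)|\le e^{m\sqrt{2s}}\max_{[-1,1]}|q|\quad(s\ge0).\tag{7}$$

The first follows from the Legendre expansion, which gives $\max|q|^2\le\frac12(m+1)^2\int q^2$. The second follows from the extremal property of Chebyshev polynomials [19]. We transfer them to free solutions.

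**Proposition 3.** *Let $0<\tau\le1$ and $\Lambda:=\tau^{-1}\big(\tau^{-1}+\ln(1/r_0)\big)^2$. For all $\eta$ and all $t\ge3\tau/4$,*

$$I(t)\le C\Lambda\exp\Big(C\sqrt{\Lambda\,(t-\tau)_+}\Big)M(\tau).\tag{8}$$

*This also holds for $\kappa=0$, where $I(t)=\|\varphi(t)\|_\omega$ and $\Lambda=\tau^{-3}$.*

*Proof.* Write $M:=M(\tau)$. Fix a real measurable $g$ with $|g|\le1$, and let $f(t):=\langle ag,\varphi(t)\rangle$. By the spectral theorem, $f$ extends holomorphically to the half-plane $\operatorname{Re}t>\tau/2$. There, (3) gives

$$|f|\le|\Omega|^{1/2}\|\varphi(\tau/2)\|_2\le|\Omega|^{1/2}e^{2C_0/\tau}M/r_0\le2^mM$$

for an integer $m\ge0$ with $m+1\le C\sqrt{\Lambda\tau}$.

Substitute $t=\tau(7+\xi)/8$. The disc $|\xi|<3$ lies in the half-plane. Let $q$ be the Taylor polynomial of $f$ of degree $m$ at $\xi=0$. Cauchy's estimates give $|f-q|\le M$ for $|\xi|\le3/2$.

The interval $[-1,1]$ corresponds to $[3\tau/4,\tau]$, where $|f|\le I$. Therefore

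$$\int_{-1}^1|q|\le 8M/\tau+2M\le10M/\tau,$$

and (7) gives $\max_{[-1,1]}|q|\le C\Lambda M$. For $\tau\le t\le17\tau/16$, the second inequality in (7) multiplies this bound by at most

$$\exp\big(4m\sqrt{(t-\tau)/\tau}\big)\le\exp\big(C\sqrt{\Lambda(t-\tau)}\big).$$

For $t\ge17\tau/16$, we use directly $|f|\le2^mM\le\exp(C\sqrt{\Lambda(t-\tau)})M$.

Since $\Lambda\ge1$, the right side of (8) bounds $|f(t)|$ in every case. Taking the supremum over $g$ proves (8). ∎

This already gives bounds that do not depend on the location of the malfunction.

**Proposition 4.** *We have*

$$\Theta(T)\le T+1+C\ln\Big(1+\frac{\min\{T,1\}}{r_0}\Big)\qquad\text{for }T>0,\tag{9}$$

$$\Theta(T)\le C\,(T/r_0)^{1/3}\qquad\text{for }0<T\le1.\tag{10}$$

*Proof.* For $t\ge1$, inequality (3) and exponential decay give $\|\varphi(t)\|_F\le Ce^{-\lambda_1(t-1)}M(1)/r_0$. For $\tau\ge1$, the left side of (5) is thus at most

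$$C\min\{T,1\}\,e^{-\lambda_1(\tau-1)}M(\tau)/r_0.$$

Choosing $\tau$ so that this is at most $M(\tau)$ proves (9).

For (10), let $\tau:=K(T/r_0)^{1/3}$ with $K\ge1$. If $\tau\le1$, Proposition 3 with $\kappa=0$ gives

$$\int_\tau^{\tau+T}\|\varphi\|_\omega\le C\frac{T}{\tau^3}e^{C\sqrt{T/\tau^3}}\int_0^\tau\|\varphi\|_\omega\le CK^{-3}M(\tau).$$

Fix $K=K(\Omega,\omega)$ so large that (5) follows. Then $\Theta(T)\le T+\tau\le2\tau$. If instead $\tau>1$, then $T/r_0>K^{-3}$, and (10) follows from (9). ∎

To obtain a bound linear in $T$, we use the band of healthy actuators between $F$ and $\partial\omega$. The Dirichlet heat kernel $p^\omega$ of the smooth bounded set $\omega$ satisfies [20, Chapter IV, §16]

$$|\nabla_xp_s^\omega(x,x')|\le Cs^{-(n+1)/2}e^{-c|x-x'|^2/s},\qquad0<s\le2.\tag{11}$$

**Proposition 5.** *If $\delta>0$ and $0<t_0<t\le t_0+2$, then*

$$\|\varphi(t)\|_F\le\|\varphi(t_0)\|_\omega+\frac C\delta\int_{t_0}^t\frac{e^{-c\delta^2/(t-s)}}{\sqrt{t-s}}\,I(s)\,ds.\tag{12}$$

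*Proof.* Let $\Gamma:=\{x\in\omega:\operatorname{dist}(x,\partial\omega)\le\delta/2\}$. This set is at distance at least $\delta/2$ from $F$, and $a=1$ on it. Choose $\chi\in C_c^\infty(\omega)$ with

$$0\le\chi\le1,\qquad \chi=1\text{ on }\omega\setminus\Gamma,\qquad |\nabla\chi|\le C/\delta,\qquad |\Delta\chi|\le C/\delta^2.$$

For $g\in C_c^\infty(F)$ with $|g|\le1$, put $\zeta(s,x):=\int p^\omega_{t-s}(x,x')g(x')\,dx'$. Then $|\zeta|\le1$. By (11),

$$|\nabla\zeta(s,x)|\le C(t-s)^{-1/2}e^{-c\delta^2/(t-s)}\qquad\text{for }x\in\Gamma.$$

Integrating along the segment to the nearest point of $\partial\omega$, where $\zeta$ vanishes, gives the same bound for $|\zeta|/\delta$.

Since $\partial_s\zeta=-\Delta\zeta$, integration by parts yields

$$\frac d{ds}\int\chi\zeta\varphi=\int_\Gamma(\zeta\Delta\chi+2\nabla\chi\cdot\nabla\zeta)\,\varphi.$$

Integrate from $t_0$ to $t$ and take the supremum over $g$. ∎

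We now weigh the growth in (8) against the attenuation in (12).

**Proposition 6.** *If $\delta>0$ and $\mu:=\min\{r_0,\delta^{4/3}\}$, then $\Theta(T)\le CT/\mu$ for all $T>0$.*

*Proof.* Let $\tau:=KT/\mu$, where $K\ge1$ will depend only on $\Omega$ and $\omega$. If $\tau>1$, then (9) gives $\Theta(T)\le T+KT/\mu+CT/r_0$, as required.

Assume now that $\tau\le1$, so that $T\le\mu\le1$. Write $M:=M(\tau)$ and

$$Y:=\frac{\delta^2}{T},\qquad X:=\sqrt{\Lambda T}=\frac{\mu^{3/2}}{K^{3/2}T}+\sqrt{\frac\mu K}\,\ln\frac1{r_0}.$$

We have $\mu^{3/2}\le\delta^2$, and hence $\sqrt\mu\le Y$. Also $\mu^{1/4}\ln(1/r_0)\le r_0^{1/4}\ln(1/r_0)\le2$. Consequently,

$$X\le\frac{Y+2\sqrt Y}{\sqrt K}.\tag{13}$$

Fix $t\in(\tau,\tau+T]$. Average (12) over $t_0\in[3\tau/4,\tau]$ and multiply by $T$. The first term contributes at most $4TM/(r_0\tau)\le4M/K$, so

$$T\|\varphi(t)\|_F\le4M/K+C(J_1+J_2).$$

Here $J_1$ and $J_2$ are the integrals of

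$$\frac T\delta\,\frac{e^{-c\delta^2/(t-s)}}{\sqrt{t-s}}\,I(s)$$

over $[3\tau/4,\tau]$ and $[\tau,t]$, respectively.

We bound $J_1$ in two ways. Since $v^{-1/2}e^{-c\delta^2/v}\le C/\delta$ for all $v>0$, we have $J_1\le CM/Y$. Alternatively, use $I\le C\Lambda M$ where $\tau-s\le1/\Lambda$, and $(t-s)^{-1/2}\le\sqrt\Lambda$ elsewhere. This gives

$$J_1\le C\frac{T\sqrt\Lambda}{\delta}M=C\frac X{\sqrt Y}M\le C\frac{\sqrt Y+2}{\sqrt K}M.$$

Using the first bound when $Y\ge\sqrt K$ and the second otherwise, we get $J_1\le CK^{-1/4}M$.

For $J_2$, Proposition 3 gives

$$J_2\le C\frac{T^{3/2}\Lambda}{\delta}e^{CX-cY}M=C\frac{X^2}{\sqrt Y}e^{CX-cY}M.$$

When $K$ is large, (13) implies $CX\le1+cY/2$ for every $Y>0$. Hence

$$J_2\le\frac CK\sqrt Y\,(\sqrt Y+2)^2e^{-cY/2}M\le\frac{C}{K}M.$$

Altogether, $T\|\varphi(t)\|_F\le CK^{-1/4}M$ on $(\tau,\tau+T]$. Fix $K$ so that the right side is at most $M$. Then (5) holds, and $\Theta(T)\le T+KT/\mu$. ∎

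### B. Lower bounds on the malfunctioning reach time

To violate (5), we need a free solution that grows as fast as Proposition 3 allows. We construct one whose initial heat is hidden in an unactuated ball.

**Proposition 7.** *Let $d$ be odd, $k:=d+1$ and $R>0$. There are constants $\tau_0,c,C>0$, depending only on $d$ and $R$, with the following property. For $0<\tau\le\tau_0$, put $E:=e^{-R^2/(64\tau)}$. Then there exist $g\in C_c^\infty(\mathbb R^d)$, supported in $\{|x|\le R\}$ with $\int|g|\le1/E$, and a function $h\ge0$ such that*

$$|(G_t*g)(x)-h(t)|\le E\qquad\text{for }|x|=R,\ 0<t\le2\tau,\tag{14}$$

$$h(t)\le C\Big(1+\frac{\tau-t}{\tau^3}\Big)^{-k}\qquad\text{for }0<t\le\tau,\tag{15}$$

$$h(t)\ge c\exp\Big(c\sqrt{\frac{t-\tau}{\tau^3}}\Big)\qquad\text{for }\tau\le t\le2\tau.\tag{16}$$

*Proof. Step 1: the profile $h$.* Let $L:=\lfloor R^2/(400k\tau)\rfloor$, and take $\tau_0$ small enough that $L\ge2$. With $U_{L-1}$ the Chebyshev polynomial of the second kind, define

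$$Q(q):=\Big(\frac{U_{L-1}(q)}L\Big)^{2k}=\sum_{i=0}^mQ_iq^i,\qquad m=2k(L-1).$$

The recurrence $U_{i+1}=2qU_i-U_{i-1}$ gives $\sum_i|Q_i|\le3^m$. From $U_{L-1}(\cos\theta)=\sin(L\theta)/\sin\theta$ we obtain

$$0\le Q(q)\le\min\big\{1,\ (L^2(1-q))^{-k}\big\}\qquad(0\le q\le1).$$

For $q=\cosh\theta\in[1,2]$ with $\theta\ge0$, we have $\theta\ge\sqrt{q-1}$. Keeping only the terms with $i\le(L-1)/4$ gives

$$\frac{U_{L-1}(q)}L=\frac1L\sum_{i=0}^{L-1}e^{(L-1-2i)\theta}\ge\frac14e^{(L-1)\sqrt{q-1}/2}.$$

Fix a nonnegative $\psi\in C_c^\infty((0,1))$ with integral $1$, and set

$$b(v):=v^{-1/2}\int\psi(\xi)e^{-\xi/v}d\xi,\qquad q(t):=e^{1-\tau/t},\qquad h(t):=b(t/\tau)\,Q(q(t)).$$

The function $b$ is positive, continuous and bounded on $(0,\infty)$. For $t\le\tau$ we have $1-q(t)\ge(\tau-t)/(2\tau)$. For $\tau\le t\le2\tau$ we have $(t-\tau)/(2\tau)\le q(t)-1\le1$. Since $L-1\ge c/\tau$, estimates (15) and (16) follow.

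*Step 2: a one-dimensional source.* Define $p(s):=0$ for $s\le0$ and

$$p(s):=\frac s{2\sqrt\tau}\sum_{i=0}^me^iQ_i\,\psi\Big(\frac{s^2}{4\tau}-i\Big)\qquad\text{for }s>0.$$

The substitution $\xi=s^2/(4\tau)$ shows that

$$t^{-1/2}\int_0^\infty e^{-s^2/(4t)}p(s)\,ds=h(t).\tag{17}$$

The function $p$ is smooth. It is supported in $(0,R/2)$ because $4\tau(m+1)\le R^2/50$. Moreover,

$$\sup|p|\le C\tau^{-1/2}(3e)^m\le C\tau^{-1/2}e^{R^2/(95\tau)}.$$

In particular, $E\sup|p|\to0$ as $\tau\to0$.

*Step 3: a radial source.* Write $d=2j+1$ and $\mathcal D:=r^{-1}\partial_r$. The operator $\mathcal D$ preserves smooth even functions. It sends radial solutions of the heat equation in any dimension to radial solutions in two more dimensions.

Let $\mathcal L$ be the operator $\mathcal D^j$ with its coefficients frozen at $r=R$. It has order $j$ and leading coefficient $R^{-j}$. Solve the ordinary differential equation

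$$\mathcal Lf(r)=\sqrt{4\pi}\,p(R-r),\qquad f=0\text{ on }[R,\infty).$$

Then $f$ is smooth and $\|f\|_{C^j([0,R])}\le C\sup|p|$. Take a smooth $\chi$ equal to $0$ on $[0,R/4]$ and to $1$ on $[R/3,\infty)$, and put

$$v_0(r):=\chi(|r|)f(|r|),\qquad g(x):=(\mathcal D^jv_0)(|x|).$$

This $g$ has the required support, and $\int|g|\le C\sup|p|\le1/E$ for small $\tau$.

Let $v$ be the one-dimensional heat flow of $v_0$. Uniqueness of bounded solutions gives $(G_t*g)(x)=(\mathcal D^jv)(t,|x|)$. On the sphere $|x|=R$, this equals

$$(\mathcal Lv)(t,R)=(4\pi t)^{-1/2}\int_{\mathbb R}e^{-s^2/(4t)}(\mathcal Lv_0)(R-s)\,ds.$$

By (17), the part $s\le R/2$ of the integral is exactly $h(t)$. For $t\le2\tau$, the remaining part has absolute value at most

$$C\sup|p|\,e^{-R^2/(16t)}\le C\sup|p|\,E^2.$$

This is at most $E$ for small $\tau$, which proves (14). ∎

We place this solution next to the failed region.

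**Proposition 8.** *There are $\tau_1\in(0,1]$ and $c_1,C_1>0$, depending only on $\Omega$ and $\omega$, with the following property. Suppose that $F$ contains a ball of radius $\sigma$ at distance $\ell\ge0$ from $\partial\omega$. Then there is $\gamma=\gamma(\Omega,\omega,\sigma)>0$ such that $\Theta(T)>\tau$ whenever*

$$0<\tau\le\tau_1,\qquad\tau^3\le T,\qquad\kappa\gamma\exp\Big(c_1\sqrt{\frac T{\tau^3}}-\frac{2\ell^2}T\Big)>C_1.\tag{18}$$

*Proof.* Since $\Theta(T)>T$, we may assume $T\le\tau$.

*Step 1: geometry.* Fix $R=R(\Omega,\omega)>0$ such that $\operatorname{dist}(\omega,\partial\Omega)\ge4R$ and $\omega$ has an exterior tangent ball of radius $2R$ at every boundary point. We take $\tau_1\le\min\{1,R^2,\tau_0\}$, and reduce it below if needed.

Let $x_0$ be the center of the given ball. Let $\xi\in\partial\omega$ be a point nearest to $x_0$, and let $\nu$ be the outward unit normal there. Place the origin at $\xi+R\nu$. Then

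$$\xi=-R\nu,\qquad x_0=-(R+\ell+\sigma)\nu,\qquad\mathbb B_{2R}(R\nu)\cap\omega=\emptyset,\qquad\mathbb B_{3R}(0)\subseteq\Omega.$$

Let $d$ be the odd number in $\{n,n+1\}$. In $\mathbb R^d$, put

$$\tilde\omega:=\omega\times\mathbb R^{d-n},\qquad\tilde F:=F\times\mathbb R^{d-n},\qquad\rho(x):=|x|-R.$$

The $d$-dimensional ball $\mathbb B_{2R}(R\nu)$ misses $\tilde\omega$, so $\rho\ge0$ on $\tilde\omega$. We claim that

$$|\tilde\omega\cap\{\rho\le s\}|\le Cs^{(d+1)/2}\qquad(s>0),\tag{19}$$

$$|\tilde F\cap\{\rho\le\ell+s\}|\ge\gamma s^{(d+1)/2}\qquad(0<s\le1).\tag{20}$$

Let $x\in\tilde\omega$ with $\rho(x)\le s\le R$. The parallelogram identity gives

$$|x-\xi|^2=2|x|^2+2R^2-|x-R\nu|^2\le2(|x|^2-R^2)\le6Rs.$$

Thus the set in (19) lies in a shell of thickness $s$ and in a ball of radius $\sqrt{6Rs}$. This proves (19) for $s\le R$. For $s\ge R$, its measure is at most $|\omega|(4s)^{d-n}$, which suffices.

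For (20), let $s':=\min\{s,\sigma\}$. The set contains every point $-(R+\ell+v)\nu+x'$ with

$$s'/4<v<s'/2,\qquad x'\perp\nu,\qquad|x'|^2<s'\min\{R,\sigma/4\}.$$

The volume of this cylinder gives (20).

*Step 2: the test solution.* Take $g$, $h$ and $E$ from Proposition 7, and let $\Phi(t):=G_t*g$. Define $\eta$ by integrating $g$ over the last $d-n$ variables, with $\eta=g$ if $d=n$. The same integration turns $\Phi(t)$ into $G_t*\eta$.

The support of $\eta$ is at distance at least $2R$ from $\partial\Omega$. Hence $|G_t*\eta|\le(4\pi t)^{-n/2}e^{-R^2/t}/E$ on $\partial\Omega$. For $t\le2\tau$ and $\tau_1$ small, this is at most $E$. By the maximum principle, $\varphi(t)=P_t\eta$ satisfies

$$|\varphi(t)-G_t*\eta|\le E\quad\text{on }\Omega,\qquad0<t\le2\tau.\tag{21}$$

We estimate $\Phi$ on the exterior region $\{\rho>0\}$, where it is bounded and vanishes initially. For every $\lambda>0$, the function $e^{\lambda t-\sqrt\lambda\rho}$ is a supersolution there, because

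$$(\partial_t-\Delta)e^{\lambda t-\sqrt\lambda\rho}=\frac{(d-1)\sqrt\lambda}{|x|}\,e^{\lambda t-\sqrt\lambda\rho}\ge0.$$

*Step 3: smallness before time $\tau$.* For $t\le\tau$, consider the supersolution

$$\Sigma(t,x):=\int_0^\infty v^{k-1}e^{-v}\exp\Big(\frac{v(t-\tau)}{\tau^3}-\rho(x)\sqrt{\frac v{\tau^3}}\Big)dv.$$

On $\{\rho=0\}$ it equals $(k-1)!\,(1+(\tau-t)/\tau^3)^{-k}$. By (14), (15) and the maximum principle,

$$|\Phi|\le C\Sigma+Ee^{t-\rho}\qquad(\rho\ge0,\ t\le\tau).$$

Estimate (19) implies $\int_{\tilde\omega}e^{-\sqrt\lambda\rho}\le C\lambda^{-(d+1)/4}$ for all $\lambda>0$. Put $\alpha:=(d+5)/4$, which is less than $k$. Integrating in space and time and using (21), we get

$$M(\tau)\le\int_0^\tau\|\varphi\|_\omega\le C\tau^{3\alpha}\int_0^\infty v^{k-1-\alpha}e^{-v}dv+CE\le CT^\alpha.\tag{22}$$

The last step uses $E\le C\tau^{3\alpha}$ and $\tau^3\le T$.

*Step 4: growth after time $\tau$.* The supersolution $\Psi:=\Phi+Ee^{t-\rho}$ is at least $h\ge0$ on $\{\rho=0\}$. Hence $\Psi\ge0$ on $\{\rho\ge0\}$ up to time $2\tau$.

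Let $t_1:=\tau+T/4$. By (16), the boundary values of $\Psi$ on $[t_1,\tau+T]$ are at least $H:=c\exp(c_1\sqrt{T/\tau^3})$, for a suitable $c_1>0$. The maximum principle gives

$$\Psi(t)\ge H\,G_{t-t_1}*\mathbf 1_{\mathbb B_R(0)}\qquad(\rho\ge0,\ t_1<t\le\tau+T).$$

Suppose that $\tau+T/2\le t\le\tau+T$ and $0\le\rho(x)\le\ell+\sqrt T$. The ball $\mathbb B_R(0)$ contains a ball of radius $\sqrt T$ lying within distance $\ell+3\sqrt T$ of $x$. As $T/4\le t-t_1\le T$, it follows that $\Psi(t,x)\ge cHe^{-2\ell^2/T}$.

Now integrate $\Phi=\Psi-Ee^{t-\rho}$ over $[\tau+T/2,\tau+T]\times\tilde F$. Using $\Psi\ge0$, estimate (20) with $s=\sqrt T$, and (21), we obtain

$$\int_\tau^{\tau+T}\|\varphi\|_F\ge c\gamma T^\alpha\exp\Big(c_1\sqrt{\frac T{\tau^3}}-\frac{2\ell^2}T\Big)-CT^\alpha.$$

If $C_1$ is large enough, this estimate, (18) and (22) show that (5) fails. Proposition 2 then gives $\Theta(T)>T+\tau$. ∎

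### C. Evaluating quantitative resilience

The upper and lower bounds match, which solves Problem 1.

**Theorem 1.** *Let $\Omega$ and $\omega$ be as in Section II. There are $c,C>0$, depending only on $\Omega$ and $\omega$, such that for every $\kappa\in(0,1/2)$ and every nonempty open $F\subseteq\omega$,*

$$c\min\{1-2\kappa,\ \delta^{4/3}\}\ \le\ r_q\ \le\ \min\{1-2\kappa,\ C\delta^{4/3}\}.$$

*In particular, $r_q>0$ if and only if $F$ is at positive distance from $\partial\omega$.*

*Proof.* The lower bound is trivial for $\delta=0$. For $\delta>0$ it follows from (4) and Proposition 6.

To show $r_q\le r_0$, take a nonzero $\eta\in C_c^\infty(F)$ and $\tau=\beta T$ with $0<\beta<2\kappa/r_0$. As $T\to0$, the two sides of (5) are asymptotic to $2\kappa T\|\eta\|_F$ and $r_0\beta T\|\eta\|_F$. Thus (5) fails for small $T$, and $r_q\le1/(1+\beta)$. Letting $\beta\uparrow2\kappa/r_0$ gives $r_q\le r_0$.

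For the remaining bound, take any ball in $F$ at distance $\ell>0$ from $\partial\omega$. For $T\le1$ and $0<\varepsilon\le\tau_1$, set

$$\tau:=\varepsilon T(\ell^2+T)^{-2/3}.$$

Then $\tau\le\varepsilon T^{1/3}$, so the first two conditions in (18) hold. Since $\sqrt{T/\tau^3}=\varepsilon^{-3/2}(1+\ell^2/T)$, the third holds whenever

$$\kappa\gamma\exp\Big(\big(c_1\varepsilon^{-3/2}-2\big)\big(1+\ell^2/T\big)\Big)>C_1.\tag{23}$$

Fix $\varepsilon=\varepsilon(\Omega,\omega)\le\tau_1$ with $c_1\varepsilon^{-3/2}\ge3$. Whatever the values of $\kappa$ and $\gamma$, condition (23) holds for all sufficiently small $T$. Proposition 8 and (4) then give $r_q\le(\ell^2+T)^{2/3}/\varepsilon$, and so $r_q\le\ell^{4/3}/\varepsilon$. As $F$ is open, $\ell$ can be taken arbitrarily close to $\delta$. ∎

**Remark 1.** The bound $r_q\le C\delta^{4/3}$ does not involve $\kappa$. Near the edge of the actuated region, losing any positive fraction of the power causes a worst-case slowdown of order at least $\delta^{-4/3}$. By (9), the absolute delay remains bounded for fixed $\kappa$, so large ratios arise from states with short nominal reach times.

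The same estimates solve Problem 2.

**Theorem 2.** *In the setting of Theorem 1,*

$$\Theta(T)\le\frac C{1-2\kappa}\,\frac T{(\delta^2+T)^{2/3}}\qquad(0<T\le1).$$

*Suppose moreover that $F$ contains a ball of radius $\sigma$ at distance exactly $\delta$ from $\partial\omega$. This holds for some $\sigma$ whenever $F$ has a $C^2$ boundary. Then there is $c'=c'(\Omega,\omega,\kappa,\sigma)>0$ such that*

$$\Theta(T)\ge c'\,\frac T{(\delta^2+T)^{2/3}}\qquad(0<T\le1).$$

*For such an $F$ with $\delta=0$, the order of $\Theta(T)$ is exactly $T^{1/3}$.*

*Proof.* For $T\ge\delta^2$, the upper bound follows from (10). For $T\le\delta^2$, it follows from Proposition 6, since $\delta\le\operatorname{diam}\Omega$ gives $\mu\ge cr_0\delta^{4/3}$.

For the lower bound, take $\ell=\delta$ and define $\tau$ as in the preceding proof. Choose $\varepsilon\le\tau_1$ so small that $c_1\varepsilon^{-3/2}\ge3$ and $\kappa\gamma\exp(c_1\varepsilon^{-3/2}-2)>C_1$. Then (23) holds for every $T\le1$, and Proposition 8 gives the claim with $c'=\varepsilon$. ∎

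## V. APPLICATIONS

Every room in the example of [1] has its own actuators. The continuous counterpart is $\omega=\Omega$. This case lies outside Theorem 1, but it can be solved exactly.

**Corollary 1.** *If $\omega=\Omega$, then $r_q=1-2\kappa$ for every $\kappa\in(0,1/2)$ and every nonempty open $F\subseteq\Omega$.*

*Proof.* Section III and the proof of $r_q\le r_0$ apply to any nonempty open $\omega\subseteq\Omega$. The norm $\|\varphi(t)\|_\Omega$ is nonincreasing. With $\tau:=2\kappa T/r_0$, we therefore have

$$2\kappa\int_\tau^{\tau+T}\|\varphi\|_F\le2\kappa T\|\varphi(\tau)\|_\Omega=r_0\tau\|\varphi(\tau)\|_\Omega\le M(\tau).$$

Hence $\Theta(T)\le T+\tau=T/r_0$. ∎

Under full actuation, only the lost power matters. The dependence on location in Theorem 1 comes from the unactuated part of the body.

Our estimates also have a consequence for undamaged systems. Let $\mathcal K(T)$ be the smallest amplitude such that every $y_0$ with $|y_0|\le\mathbf 1_\omega$ can be driven to zero at time $T$ in (1) with $|\bar u|\le\mathcal K(T)$. For general initial states the cost is exponential in $1/T$ [10], [11]. For these states it is polynomial, with an exact exponent.

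**Corollary 2.** *For $\Omega$ and $\omega$ as in Section II,*

$$cT^{-3}\le\mathcal K(T)\le CT^{-3}\qquad(0<T\le1).$$

*Proof.* The function $\mathcal K$ is nonincreasing, since a control can be extended by zero. Proposition 1(i) and scaling give

$$\mathcal K(T)=\sup_{\eta\ne0}\frac{\|\varphi(T)\|_\omega}{\int_0^T\|\varphi\|_\omega}.$$

The upper bound is then Proposition 3 with $\kappa=0$.

For the lower bound, take $F=\omega$ and $\kappa=1/4$. Inequality (5) becomes $\int_0^{\tau+T}\|\varphi\|_\omega\le2\int_0^\tau\|\varphi\|_\omega$. By Grönwall's lemma, it holds whenever $T\mathcal K(\tau)\le\ln2$.

Let $T:=(3\tau/c')^3$, with $c'$ from Theorem 2. For small $\tau$ we have $T\le\tau\le1$, and so $\Theta(T)\ge3\tau>T+\tau$. Thus (5) fails, which forces $\mathcal K(\tau)>(\ln2)/T\ge c\tau^{-3}$. The remaining values of $\tau\le1$ follow from $\mathcal K(\tau)\ge\mathcal K(1)>0$. ∎

## VI. CONCLUSION

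For the Dirichlet heat equation with a smooth interior actuated region and a lost fraction $\kappa<1/2$, quantitative resilience has the order of $\min\{1-2\kappa,\delta^{4/3}\}$. The first term is the driftless value. The second measures the protection given by healthy actuators between the malfunction and the unactuated part of the body. When a smooth failed region reaches the edge of the actuated region, the proportional slowdown gives way to a cube-root law. All guaranteed reach times are achieved without advance knowledge of the undesirable input.

Three questions remain open. Our constants are not explicit, and the worst initial states come from a separation argument, so it would be useful to compute both. Proposition 7 relies on constant conductivity, and we do not know whether the exponent $4/3$ stays sharp for general smooth coefficients. Finally, replacing the exact target by a tolerance band would show how much of the slowdown is due to exact regulation.
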